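# THE EFFECT OF NORMALIZATION ON THE MINIMAX RISKS OF DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rubin and Chen (1986) showed that normalizing a density estimator increases the loss $L_\alpha=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha$ by at most a constant factor, and concluded that normalization can be ignored. We show that on several standard classes no estimator which integrates to one is asymptotically minimax.

On the periodic Sobolev ball $\|(1-d^2/dx^2)^{s/2}f\|_\infty\le\Lambda$, $\Lambda>1$, with loss $\int|g-f|^\alpha$, this happens for every $\alpha\ge1$ except $\alpha=2$, once $s$ is small enough. We find the limits, as $s\to0$, of the minimax constants with and without normalization. The supremum of their ratio over $\Lambda$ is the reciprocal of the constant tabulated by Rubin and Chen. On Hölder balls of exponent $s$, the ratio tends to one as $s\to0$ if and only if $\alpha\le3$. Both results carry over to $L_\alpha$ in a shrinking neighborhood of the uniform density.

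On a small $C^2$ ball about the uniform density on $[0,1]$, the ratio is at least $1.01^\alpha$ for all large $\alpha$. For $L_1$ loss and nondegenerate Hölder classes of any fixed order on $\mathbb R^d$ with a polynomial tail bound, it is $2-O(d^{-1}\log d)$.

AMS 2020: 62G07, 62C20.

Keywords: bona fide density estimator, normalization, asymptotic minimax constant.

## §1. Motivation

Let $X_1,\dots,X_n$ be independent, with a common density $f$ known to lie in a class $\mathcal F$. An estimator is a jointly measurable function $g(x)=g(x;X_1,\dots,X_n)$. We call it *normalized* if $\int g=1$ for every sample. For $\alpha\ge1$ we use the losses

$$L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha,\qquad J_\alpha(g,f)=\int|g-f|^\alpha .\tag{1}$$

Under $L_\alpha$, estimators must be nonnegative. Under $J_\alpha$ they may take either sign. For $\alpha=1$ the losses coincide and the sign does not matter: $g^+$ is as good as $g$, and for normalized $g$ the density $g^+/\int g^+$ has loss at most $2\int(g-f)^+=\|g-f\|_1$.

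Given the class and the loss, let $R_n$ be the minimax risk over all estimators, and $R_n^*$ the minimax risk over normalized estimators.

Rubin and Chen (1986) proved an inequality which gives $R_n^*\le2^\alpha R_n$ under $L_\alpha$, so normalization does not affect rates. They also argued that its effect on the risk is slight when the risk is small. Their calculation reduces to a variable $Y$ with $P(Y=1)=t$ and $P(Y=0)=q=1-t$. With $\beta=\alpha-1$, put

$$A_\alpha(t)=\min_\lambda E|Y-\lambda|^\alpha=\frac{tq}{(t^{1/\beta}+q^{1/\beta})^{\beta}},\qquad B_\alpha(t)=E|Y-t|^\alpha=tq(t^\beta+q^\beta),\tag{2}$$

where $A_1(t)=\min(t,q)$, and let $\Pi_\alpha=B_\alpha/A_\alpha$. Their constant $\tilde c_\alpha$ is $1/\sup_t\Pi_\alpha(t)$. The same constant appears in the centering inequalities of Franchetti (1990) and Pinelis (2011).

That calculation compares an estimator with its own multiples. It leaves open whether some other normalized estimator does as well as the best unrestricted one, that is, whether $R_n^*/R_n\to1$.

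Under $J_2$, projection onto the densities costs nothing; see Gajek (1986) and Glad, Hjort and Ushakov (2003). Minimax constants were found for $J_2$ by Efroimovich and Pinsker (1982), and for the sup-norm by Korostelev and Nussbaum (1999). The closest earlier result concerns discrete distributions. Han, Jiao and Weissman (2015) showed that under an entropy bound, where the $\ell_1$ risk has order $1/\log n$, normalization doubles the minimax risk. We know of no earlier proof of a gap on a smoothness class.

The main result of this paper is the following.

> Let $\mathcal F$ consist of the densities on the circle with $\|(1-d^2/dx^2)^{s/2}f\|_\infty\le\Lambda$, where $\Lambda>1$, and let the loss be $J_\alpha$. As $s\to0$, every limit point of $R_n^*/R_n$ is
> $$\Pi_\alpha\Big(\frac{\Lambda+1}{2\Lambda}\Big)+O\big(s\log(1/s)\big).$$
> Hence, for $\alpha\ne2$ and small $s$, no normalized estimator is asymptotically minimax. The same holds for $L_\alpha$, with a further error $O(\eta)$, on the part of $\mathcal F$ where $|f-1|\le\eta$.

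The reason is that the data determine $f$ only down to a certain scale. If the variation below that scale is skewed, the best guess under a nonquadratic loss lies on the same side of the local mean everywhere. Unit mass forbids such a guess.

In section 2 a simple argument shows that the factor 2 for $L_1$ is approached in high dimension, for every order of smoothness. Section 3 proves the main result. Section 4 treats Hölder balls, where the direction of skewness must be learned from the data and a threshold appears at $\alpha=3$. Section 5 gives a gap for twice differentiable densities on an interval when $\alpha$ is large. We do not determine the ratio for all fixed parameters. In particular, $L_1$ loss for twice differentiable densities on an interval remains open.

We write $x_n\simeq x+O(\varepsilon)$ if $\limsup_n|x_n-x|\le C\varepsilon$. All $o(1)$ terms refer to $n\to\infty$ unless stated otherwise.

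## §2. A Crude Comparison Involving $L_1$

Fix $s,m>0$ and put $r=\lceil s\rceil-1$. Let $[f]_s$ be the supremum of $|\partial_v^rf(x)-\partial_v^rf(x')|/|x-x'|^{s-r}$ over unit vectors $v$ and $x\ne x'$. Let $\mathcal T(\Lambda,M)$ consist of the densities on $\mathbb R^d$ with

$$[f]_s\le\Lambda,\qquad P_f(|X|>u)\le Mu^{-m}\quad\text{for all }u>0 .$$

We assume that the class is *nondegenerate*: $\mathcal T(\Lambda/2,M/2)$ contains a compactly supported density $f_0$.

Define $h$ and $\tau$ by $\tau=\Lambda h^s=1/(nh^d)$. For $\theta>0$, take the ball about the origin whose radius $\rho$ and volume $V$ satisfy $\theta\tau V=M\rho^{-m}$, and call the common value $e_\theta$. Then

$$e_\theta=\theta^{m/(m+d)}e_1,\qquad e_1=\text{const}\cdot n^{-sm/((s+d)(m+d))}.\tag{3}$$

**Proposition 1:** Under $L_1$, for $d\ge d_0(s,m)$,

$$R_n/e_1\simeq1+O(d^{-1}\log d),\qquad R_n^*/e_1\simeq2+O(d^{-1}\log d),$$

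with constants depending only on $s$ and $m$.

**Proof:** By (3), $e_\theta/e_1=1+O(d^{-1}\log d)$ whenever $|\log\theta|\le C\log d$.

*Upper bounds.* Let $U_j$ be the uniform density on $[0,jh]^d$, and take the kernel $\sum_{j=1}^{r+1}(-1)^{j+1}\binom{r+1}{j}U_j$. The bias of the kernel estimator is an average of differences of $f$ of order $r+1$, so it is at most $d^{s/2}\tau$. The variance is at most $4^{r+1}\tau f^*$, where $f^*$ is $f$ convolved with a probability density supported within $o(1)$ of the origin.

Set the estimator equal to zero outside the ball defined by $\theta=d^{s+2}$. For $d\ge2m+2$ and large $n$,

$$\Big(\int_{|x|\le\rho}\sqrt{f^*}\Big)^2\le\int_{|x|\le\rho}|x|^{m+1}f^*\int_{|x|\le\rho}|x|^{-m-1}\le CM\rho\cdot V\rho^{-m-1}=Ce_\theta V .$$

Hence

$$R_n\le e_\theta+d^{s/2}\tau V+C\sqrt{\tau Ve_\theta}\le(1+C/d)e_\theta .$$

Also $R_n^*\le2R_n$, by the inequality of Rubin and Chen.

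*Lower bounds.* Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$, $\chi=1$ on $[1/d,1-1/d]$, and $|\chi^{(j)}|\le C_jd^j$. Put $\phi(x)=\prod_i\chi(x_i)$. Then $1/27\le\int\phi\le1$ for $d\ge3$, and any sum of distinct integer translates of $\phi$ has seminorm at most $Cd^{2r+2}$. So, with $\sigma=cd^{-2r-2}$ and $c$ small, any sum of distinct bumps $\sigma\tau\phi(x/h-j)$, $j\in\mathbb Z^d$, has seminorm at most $\Lambda/2$. Each bump has mass at most $\sigma/n$.

Take the ball defined by $\theta=\sigma d^{-1}\int\phi$. Divide the grid cubes of side $h$ which lie in it and miss the support of $f_0$ into groups of $d$, discarding any remainder. Choose one cube uniformly in each group, independently, and put a bump there. The bumps have a nonrandom total mass $e\le e_\theta$, with $e/e_\theta\to1$. Let $f$ be their sum plus $(1-e)f_0$. For large $n$, $f\in\mathcal T(\Lambda,M)$.

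Let $S$ be the union of the chosen cubes which contain no observation. Then $E\int_Sf\ge(1-\sigma)e$. Given the data, the chosen cube in a group without observations is still uniformly distributed. So an estimator $g\ge0$ with Bayes risk $R$ satisfies $E\int_Sg\le(e+R)/d$.

Finally, $\|g-f\|_1\ge k\int_S(f-g)$, with $k=1$ in general and $k=2$ if $\int g=1$. Therefore $(1+k/d)R\ge k(1-\sigma-1/d)e$, q.e.d.

**Remark:** The use of unobserved mass follows Han, Jiao and Weissman (2015). By (3), a normalized estimator asymptotically needs $2^{d^2/(sm)-O(d\log d)}$ times as many observations to reach the same maximal risk.

## §3. A Refined Comparison Involving $L_\alpha$

We work on the circle $[0,1)$. Let $\varphi_r$ be the wrapped normal density with standard deviation $r$. Let $\omega$ be a continuous distribution function on $(0,\infty)$ with $\omega(r)>0$ for all $r>0$, and put $G=\int\varphi_r\,d\omega(r)$. For $a<1<b$ define

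$$\mathcal S=\{\text{densities }f=G*\xi:\ a\le\xi\le b\},\qquad t=\frac{1-a}{b-a}.$$

We assume, for some $0<s\le1/2$ and $r_0>0$, that

$$r^{-s}\omega(r)\text{ is nonincreasing on }(0,r_0].\tag{4}$$

If $r^2/2$ has the gamma distribution of shape $s/2$ under $\omega$, then (4) holds and $G$ has Fourier coefficients $(1+4\pi^2j^2)^{-s/2}$. With $-a=b=\Lambda$, this gives the Sobolev ball of section 1.

Define $h_n$ by $nh_n\omega(h_n)^2=1$, and put $\omega_n=\omega(h_n)$. Both tend to zero. For a class $\mathcal F$ and $0<\eta\le1/4$, let $\mathcal F^\eta=\{f\in\mathcal F:|f-1|\le\eta\}$. Put $p=\max(\alpha,2)$.

We need two lemmas. The first is an argument of Assouad's type, with a Lagrange multiplier for the total mass.

Divide $[0,1)$ into $N$ equal cells, and let $U_1,\dots,U_N$ be independent and uniform on $[0,1)$. On the $j$th cell put $y(x)=1$ if the fractional part of $Nx+U_j$ is less than $t$, and $y(x)=0$ otherwise. Then $y$ has mean $t$ on every cell, has at most $3N$ jumps, and satisfies $P(y(x)=1)=t$.

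**Lemma 2:** Let $w,\delta>0$. Suppose that to each $U=(U_j)$ there corresponds a density $f$, and that

$$\|f-1-w(y-t)\|_p\le\delta w,\qquad nw^2\le\delta^2N .\tag{5}$$

Then, under this prior, every estimator satisfies

$$EJ_\alpha(g,f)\ge w^\alpha\big(A_\alpha(t)-C\delta\big),\tag{6}$$

$$EJ_\alpha(g,f)\ge w^\alpha\Big(B_\alpha(t)-C\delta-Cw^{-1}E\big|{\textstyle\int} g-1\big|\Big),\tag{7}$$

where $C$ depends only on $\alpha$ and $t$.

**Proof:** We may assume that $\delta\le1$ and that the risk is finite. Let $X$ denote the sample. Since the $U_j$ are independent, the mutual informations satisfy

$$\sum_jI(U_j;X)\le I(U;X)\le nE\int f\log f\le nE\|f-1\|_2^2\le4\delta^2N .$$

Put $\pi(x)=P(y(x)=1\mid X)$. Pinsker's inequality gives $E\int|\pi-t|\le\sqrt2\,\delta$.

For $\nu=0$ or $\nu=\alpha(tq^\beta-qt^\beta)$, put

$$F(\pi)=\inf_v\{\pi|1-v|^\alpha+(1-\pi)|v|^\alpha+\nu(v-t)\}.$$

The infimum may be restricted to a bounded interval independent of $\pi\in[0,1]$; for $\alpha=1$ this uses $|\nu|<1$. Hence $F$ is Lipschitz. For the first choice of $\nu$, $F(t)=A_\alpha(t)$. For the second, the convex function in braces, at $\pi=t$, is stationary at $v=t$, so $F(t)=B_\alpha(t)$.

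Write $g=1+w(v-t)$, where $v$ now depends on $x$ and $X$. Conditioning on $X$ gives

$$E\int|y-v|^\alpha+\nu w^{-1}E\Big(\int g-1\Big)\ge E\int F(\pi)\ge F(t)-C\delta .$$

By (5) and Minkowski's inequality, $(EJ_\alpha)^{1/\alpha}\ge w(E\int|y-v|^\alpha)^{1/\alpha}-\delta w$. This gives (6) and (7), q.e.d.

**Lemma 3:** Let $|f-1|\le\eta\le1/4$, and let $\bar g$ be $g$ truncated to $[1-2\eta,1+2\eta]$. Truncation increases neither loss, and

$$(1+2\eta)^{-\beta}J_\alpha(\bar g,f)\le\alpha^\alpha L_\alpha(\bar g,f)\le(1-2\eta)^{-\beta}J_\alpha(\bar g,f).\tag{8}$$

If $g\ge0$, then $\|g-\bar g\|_1\le C(\alpha,\eta)L_\alpha(g,f)$.

**Proof:** Truncation moves $g$ toward $f$, and (8) is the mean value theorem. Where $g>1+2\eta$, the integrand of $L_\alpha$ is at least a constant times $g$. Where $0\le g<1-2\eta$, it is at least a positive constant, q.e.d.

**Theorem 4:** Assume (4).

(a) On $\mathcal S$, under $J_\alpha$,

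$$\frac{R_n}{((b-a)\omega_n)^\alpha}\simeq A_\alpha(t)+O\Big(s\log\frac1s\Big),\qquad \frac{R_n^*}{((b-a)\omega_n)^\alpha}\simeq B_\alpha(t)+O\Big(s\log\frac1s\Big).\tag{9}$$

(b) On $\mathcal S^\eta$, under $L_\alpha$, (9) holds for $\alpha^\alpha R_n$ and $\alpha^\alpha R_n^*$, with a further error $O(\eta)$.

The constants depend only on $\alpha$, $a$ and $b$.

**Proof:** By (4), $d\omega(r)\le s\,\omega(r)\,dr/r$ on $(0,r_0]$, and $\omega(r)\le(r/h)^s\omega(h)$ for $h\le r\le r_0$. Also $h/\omega(h)\to0$ as $h\to0$. Hence, for small $h$,

$$\int_0^h(r/h)^{1/p}d\omega(r)\le ps\,\omega(h),\qquad\int_h^\infty(h/r)\,d\omega(r)\le3s\,\omega(h).\tag{10}$$

*Upper bounds in (a).* Take $h=h_n/s^2$, so that $\omega(h)\le s^{-2s}\omega_n$. We split $G$ at the scale $h$, as in Ewald summation. Put $Q=\int_0^h\varphi_r\,d\omega(r)$, and define a kernel $K$ by its Fourier coefficients

$$\hat K(j)=1-\hat Q(j)/\hat G(j)\in[0,1].$$

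For $|j|\ge1/h$, (10) and (4) give

$$\hat G(j)-\hat Q(j)\le C\omega(h)e^{-\pi^2j^2h^2},\qquad \hat G(j)\ge\omega(h/2)e^{-\pi^2j^2h^2/2}\ge\tfrac12\omega(h)e^{-\pi^2j^2h^2/2}.$$

Thus $\sum_j\hat K(j)\le C/h$, so $\|K\|_\infty\le C/h$ and $\|K\|_2^2\le C/h$. Moreover $\int K=1-\omega(h)$ and $K*f=f-Q*\xi$. For $0\le\lambda\le1$ put

$$g_\lambda(x)=\frac1n\sum_{i=1}^nK(x-X_i)+\omega(h)\big(a+(b-a)\lambda\big).\tag{11}$$

This estimator is normalized exactly when $\lambda=t$.

Write $\xi=a+(b-a)\zeta$. Then $0\le\zeta\le1$, and $\int\zeta=t$ because $\int\xi=\int f=1$. We have

$$f-Eg_\lambda=(b-a)\,Q*(\zeta-\lambda).$$

Here $Q\ge0$ has mass $\omega(h)$, and convexity gives $\int|\zeta-\lambda|^\alpha\le E|Y-\lambda|^\alpha$.

Let $Z=g_\lambda-Eg_\lambda$. Since $f\le b$ and $nh\ge1$, Rosenthal's inequality gives

$$(E\|Z\|_\alpha^\alpha)^{1/\alpha}\le C(nh)^{-1/2}=Cs\,\omega_n .\tag{12}$$

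Consequently

$$(EJ_\alpha(g_\lambda,f))^{1/\alpha}\le(b-a)s^{-2s}\omega_n(E|Y-\lambda|^\alpha)^{1/\alpha}+Cs\,\omega_n .$$

Use the minimizing $\lambda$ for $R_n$, and $\lambda=t$ for $R_n^*$.

*Lower bounds in (a).* Now take $N=\lceil1/(s^2h_n)\rceil$, $h=1/N$, $w=(b-a)\omega(h)$, and

$$f=G*(a+(b-a)y)=1+(b-a)\,G*(y-t).$$

Counting jumps gives $\|\varphi_r*y-y\|_1\le3r/h$, and hence $\|\varphi_r*y-y\|_p\le(3r/h)^{1/p}$. The function $y-t$ has a periodic primitive bounded by $h$, so $\|\varphi_r*(y-t)\|_\infty\le h/r$. Using the first bound for $r\le h$ and the second for $r>h$, we obtain from (10)

$$\|f-1-w(y-t)\|_p\le Csw,\qquad\|f-1\|_\infty\le Cw\to0 .$$

So $f\in\mathcal S^\eta$ for large $n$. Also $nw^2/N\le(b-a)^2s^2$, and $\omega(h)\ge(s^{2s}-o(1))\omega_n$. Lemma 2 with $\delta=Cs$ completes (a).

*Part (b).* For $\alpha=1$ there is nothing more to prove, so let $\alpha>1$. Both bounds for $R_n$ follow from Lemma 3.

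For the lower bound on $R_n^*$, it suffices to consider normalized $g$ with $EL_\alpha=O(w^\alpha)$. Lemma 3 then gives $E|\int\bar g-1|=O(w^\alpha)=o(w)$. Apply (7) and (8) to $\bar g$.

For the upper bound, note that $\|Eg_t-f\|_\infty\le\eta$ for large $n$. So $\gamma=\int\bar g_t$ satisfies $|\gamma-1|\le\|Z\|_1$, and

$$L_\alpha(\bar g_t/\gamma,f)^{1/\alpha}\le L_\alpha(\bar g_t,f)^{1/\alpha}+|\gamma^{1/\alpha}-1|\le L_\alpha(\bar g_t,f)^{1/\alpha}+\|Z\|_1 .$$

Now use (8) and (12), q.e.d.

**Corollary 5:** (i) The result stated in section 1 holds, and the supremum of the limiting ratio over $\Lambda>1$ is $1/\tilde c_\alpha$.

(ii) If (4) holds for every $s\in(0,1/2]$, with $r_0$ depending on $s$, then on $\mathcal S$, under $J_\alpha$,

$$R_n\sim A_\alpha(t)((b-a)\omega_n)^\alpha,\qquad R_n^*/R_n\to\Pi_\alpha(t).$$

An example is $\omega(r)=1/\log(1/r)$ near zero.

**Proof:** For the Sobolev ball, $t=(\Lambda+1)/(2\Lambda)$ ranges over $(1/2,1)$, and $\Pi_\alpha(t)=\Pi_\alpha(1-t)$. For $\alpha=1$ we get $\Pi_1(t)=1+1/\Lambda$. For $\alpha>1$, the unique minimizer in (2) is $t^{1/\beta}/(t^{1/\beta}+q^{1/\beta})$. This differs from $t$ unless $\alpha=2$, so $\Pi_\alpha(t)>1$ for $\alpha\ne2$. For (ii), let $s\to0$ in (9), q.e.d.

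**Conclusion:** On the Sobolev ball, $\omega_n\sim\text{const}\cdot n^{-s/(2s+1)}$. Thus, for $\alpha\ne2$ and small $s$, a normalized estimator asymptotically needs at least $e^{c/s}$ times as many observations as (11) to reach the same maximal $J_\alpha$ risk, where $c=c(\alpha,\Lambda)>0$. Some values of the limiting ratio of risks are:

| $\alpha$ | ratio for $\Lambda=2$ | supremum over $\Lambda$ |
|---|---|---|
| 1 | 1.50 | 2 |
| 1.5 | 1.08 | 1.15 |
| 2 | 1 | 1 |
| 3 | 1.17 | 1.32 |
| 4 | 1.59 | 2.15 |
| 5 | 2.30 | 3.75 |

## §4. A Threshold for Hölder Balls

Let $\mathcal H$ consist of the densities on $[0,1]$ with $|f(x)-f(x')|\le\Lambda|x-x'|^s$, where $\Lambda>0$ and $0<s\le1/2$. Define $h_n$ and $\omega_n$ as before, with $\omega(r)=\Lambda r^s$. Put $B^*=\max_tB_\alpha(t)$. We have

$$2^\alpha B_\alpha\Big(\frac{1-x}2\Big)=(1-x^2)\,\frac{(1+x)^\beta+(1-x)^\beta}2 .$$

For $\beta\le2$ this is at most $(1-x^2)(1+x^2)\le1$. For $\beta>2$ it exceeds 1 when $x\ne0$ is small. Hence

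$$B^*=2^{-\alpha}\quad\text{if and only if}\quad\alpha\le3.\tag{13}$$

Let $\alpha>3$. In terms of $u=t/q$, the stationary points of $B_\alpha$ solve $1-\alpha u+\alpha u^\beta-u^\alpha=0$. By Descartes' rule there are at most three positive roots, and one is $u=1$. So $B_\alpha$ has exactly two maximizers. In the next lemma they are denoted by $t<1/2$ and $q$.

Consider an interval, called a *block*, divided into equal *cells*, each divided into equal *subcells*. Write $\langle\cdot\rangle$ for the average over the block. For a function $z$, let $c(x)$ and $\bar z(x)$ be its means over the cell and the subcell containing $x$, and put

$$T(x)=\big\langle(\bar z(\cdot)-c(x))^3\big\rangle .$$

**Lemma 6:** Let $\alpha>3$. There are positive $\delta\le1/10$, $\theta$ and $\kappa$, depending only on $\alpha$, with the following property. If the oscillation of $z$ is at most $1+3\delta$ on the block, 1 on each cell, and $1-\delta$ on each subcell, then

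$$\langle|z-c-\theta T|^\alpha\rangle\le B^*-\kappa .$$

**Proof:** By strict convexity, a law on $[0,1]$ has $\alpha$th absolute central moment at most $B^*$, with equality only for the Bernoulli laws with means $t$ and $q$. In particular $\langle|z-c|^\alpha\rangle\le B^*$.

Let $D$ be the cell mean of $|z-c|^\beta\operatorname{sgn}(z-c)$. Since $|T|\le8$ and $|D|\le1$, Taylor's formula gives, for $0\le\theta\le1$,

$$\langle|z-c-\theta T|^\alpha\rangle\le\langle|z-c|^\alpha\rangle-\alpha\theta\langle TD\rangle+C\theta^2 .$$

It suffices to find $\delta,\kappa'>0$ such that $\langle|z-c|^\alpha\rangle\ge B^*-\kappa'$ implies $\langle TD\rangle\ge\kappa'$. A small $\theta$ then works whether or not the first inequality holds.

Fix $\delta$, and take any sequence of partitions and admissible functions with $\langle|z-c|^\alpha\rangle\to B^*$. In this proof $o(1)$ refers to that sequence. We may assume $0\le z\le1+3\delta$.

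Let $z_0$ be the infimum of $z$ on a cell. By weak compactness, on all but a fraction $o(1)$ of the cells, the law of $z-z_0$ is within $o(1)$ of one of the two Bernoulli laws. On these cells $0\le z_0\le3\delta+o(1)$ and, up to $o(1)$,

$$(c,D)=(z_0+t,\,D_0)\quad\text{or}\quad(c,D)=(z_0+q,\,-D_0),\qquad D_0=tq^\beta-qt^\beta>0 .$$

A subcell cannot contain both values near $z_0$ and values near $z_0+1$. Hence $z$ is within $o(1)$, in mean, of a function constant on subcells, and so $\langle|\bar z-z|\rangle\to0$.

Apart from a fraction $o(1)$ of the block, $z$ is within $3\delta+o(1)$ of 1 on a fraction $u\in[t,q]$, and within $3\delta+o(1)$ of 0 on the rest. On cells of the first kind, therefore,

$$T\ge uq^3-(1-u)t^3-C\delta-o(1)\ge tq(q-t)-C\delta-o(1).$$

On cells of the second kind, $-T$ satisfies the same final bound. Choose $\delta$ with $C\delta<tq(q-t)$. Then $\liminf\langle TD\rangle>0$ for every such sequence, so $\kappa'$ exists, q.e.d.

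**Theorem 7:** On $\mathcal H$, under $J_\alpha$, with constants depending only on $\alpha$ and $\Lambda$:

(i) $R_n^*/\omega_n^\alpha\simeq B^*+O(s\log(1/s))$.

(ii) If $\alpha\le3$, the same holds for $R_n$.

(iii) If $\alpha>3$, then $\limsup_nR_n/\omega_n^\alpha\le B^*-\kappa/2$ for all sufficiently small $s$.

On $\mathcal H^\eta$, under $L_\alpha$, these statements hold for $\alpha^\alpha R_n$ and $\alpha^\alpha R_n^*$, with a further error $O(\eta)$.

**Proof:** For any $t\in(0,1)$, take $y$ as in Lemma 2, with $N=\lceil1/(s^2h_n)\rceil$. Let $\tilde y$ be its periodic moving average over a window of length $\ell=s^p/N$. Put $w=\Lambda\ell^s$ and $f=1+w(\tilde y-t)$. Since $|\tilde y(x)-\tilde y(x')|\le\min(1,|x-x'|/\ell)$, we have $f\in\mathcal H^\eta$ for large $n$.

Condition (5) holds with $\delta=3s$, and $w/\omega_n\to s^{(p+2)s}$. Use (7) with a maximizer of $B_\alpha$, and (6) with $t=1/2$, where $A_\alpha(1/2)=2^{-\alpha}$. By (13), this gives the lower bounds in (i) and (ii).

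For the upper bounds take a histogram with cells of length $h\sim h_n/s^2$, and now put $w=\Lambda h^s\sim s^{-2s}\omega_n$. By convexity, the integrated $\alpha$th power of its bias is at most $B^*w^\alpha$. Since $f\le1+\Lambda$, its random part satisfies (12). This proves (i) and (ii).

For (iii), note that $(1-\delta)^{-2}<1+3\delta$. So for small $s$ there is an integer $k$ with $k^{-s}\le1-\delta$ and $k^{2s}\le1+3\delta$. Partition $[0,1]$ into blocks of length $k^2h$, cells of length $h\sim h_n/s^2$, and subcells of length $h/k$. Lemma 6 applies to $z=f/w$ on each block.

Split the sample into four parts of size $\lfloor n/4\rfloor$. Let $\hat c$ be the cell histogram of the first part, and $\hat z_1,\hat z_2,\hat z_3$ the subcell histograms of the others, all divided by $w$. Let $\hat T(x)$ be

$$\Big\langle\prod_{i=1}^3\big(\hat z_i(\cdot)-\hat c(x)\big)\Big\rangle$$

truncated to $[-8,8]$. This is a familiar way to estimate a cubic functional; compare Kerkyacharian and Picard (1996). Our estimator is

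$$g=w(\hat c+\theta\hat T).$$

As in (12), $E|\hat c(x)-c(x)|^\alpha\le Cs^\alpha$. Condition on the first part, and suppose $|\hat c(x)-c(x)|\le1$. The contrary event has probability at most $Cs^2$. Before truncation, the conditional mean of $\hat T(x)$ is $T(x)+O(|\hat c(x)-c(x)|)$.

The vector of the $k^3$ subcell values of $\hat z_i$ in the block has covariance matrix at most $vI$, with $v\le Ck/(nhw^2)\le Cks^2$. Expand each factor of the product into its mean and its noise. The entrywise product of $j$ of these covariance matrices is at most $v^jI$. So a term with $j\in\{1,2,3\}$ noise factors has variance at most $Cv^j/k^3\le Cs^2$.

It follows that $E|\hat T-T|^2\le Cs^2$, and by boundedness $E|\hat T-T|^\alpha\le Cs^2$. Therefore

$$(EJ_\alpha(g,f))^{1/\alpha}\le w\big((B^*-\kappa)^{1/\alpha}+Cs^{2/\alpha}\big),$$

which gives (iii). The passage to $L_\alpha$ is that of Theorem 4(b), with the histogram in place of $g_t$, q.e.d.

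## §5. An Inequality for Twice Differentiable Densities

Let $\mathcal C$ consist of the densities on $[0,1]$ with $f'$ absolutely continuous and $\|f-1\|_\infty,\|f'\|_\infty,\|f''\|_\infty\le\Lambda$. The next proof adapts the optimal recovery method of Donoho (1994), by placing the bumps on a parabola.

**Theorem 8:** There is $\alpha_0$ such that, for $\alpha\ge\alpha_0$ and $0<\Lambda\le1/100$,

$$\liminf_nR_n^*/R_n\ge1.01^\alpha$$

on $\mathcal C$, under both $J_\alpha$ and $L_\alpha$.

**Proof:** Put $z^2=4\alpha/5$.

*Upper bound.* On $[h,1-h]$ use the kernel estimator with the kernel $\frac34(1-u^2)^+$ and bandwidth $h$. Its bias is at most $b_0=\Lambda h^2/10$, and its variance is at most $\sigma^2=3(1+\Lambda)/(5nh)$. Choose $h$ so that $\sigma z=4b_0$, and put $w_0=5b_0$. Then $\alpha\sigma/w_0=z$ and

$$w_0^5=\tfrac{225}{512}\,\Lambda(1+\Lambda)^2z^4n^{-2}.\tag{14}$$

The summands of the estimator are uniformly $o(\sigma)$, so

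$$E\exp\big(\pm\alpha(g(x)-f(x))/w_0\big)\le\exp\big(\alpha/5+z^2/2+o(1)\big).$$

Combine this with $|u|^\alpha\le e^{-\alpha}(e^{\alpha u}+e^{-\alpha u})$. Within $h$ of the endpoints use the one-sided kernel $4-6u$, $0\le u\le1$, which has mass one and first moment zero. These two strips contribute $O(hw_0^\alpha)$. Hence

$$EJ_\alpha(g,f)\le(2+o(1))\,w_0^\alpha e^{-2\alpha/5}.\tag{15}$$

*Lower bound.* Let $f_0(x)=1+\frac\Lambda4\big((x-\frac12)^2-\frac1{12}\big)$, so that $f_0''=\Lambda/2$ and $|f_0-1|\le\Lambda/24$. Put

$$\phi(u)=\begin{cases}\frac43-\frac34u^2,&|u|\le\frac23,\\[2pt] \frac14\big((\frac83-|u|)^+\big)^2,&|u|>\frac23.\end{cases}$$

Then $-3/2\le\phi''\le1/2$ and $\int\phi^2=1136/405$. Let $\eta=\Lambda/20$. Define $h$ afresh by $n\Lambda^2h^5\int\phi^2=(1-\eta)z^2$, and put $w=\frac43\Lambda h^2$. Then

$$w^5=\tfrac{2700}{5041}\,\Lambda(1-\eta)^2z^4n^{-2}.\tag{16}$$

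Let $\psi_u(x)=\Lambda h^2\big(\phi((x-u)/h)-h\int\phi\big)$. Put $\varepsilon=1/1000$ and $\rho=\varepsilon^2/10$.

Divide $[0,1]$ into cells of length $8h/\rho$, ignoring a remainder of length $o(1)$. In each cell, independently with probability $\rho$, add to $f_0$ a bump $\psi_u$, with $u$ uniform among the points at distance at least $3h$ from the ends of the cell. For large $n$, the resulting $f$ lies in $\mathcal C^\eta$.

Consider estimators with $EJ_\alpha\le w^\alpha$ and $E|\int g-1|=o(w)$. Let $x$ be uniform on $[0,1]$, and let $\alpha\ge2$. The variable $(g(x)-f(x))/w$ has mean $o(1)$ and second moment at most 1. By Cantelli's inequality, for large $n$ it is at most $\varepsilon$ with probability at least $\varepsilon^2/2=5\rho$.

Call $x$ *inner* if it is at least $4h$ from the ends of its cell. The probability that $x$ is not inner, or that its cell has a bump, is at most $2\rho+o(1)$. Let $f_x$ be $f$ with the bump of that cell, if any, removed, and let $\Omega_x=\{g(x)\le f_x(x)+\varepsilon w\}$. It follows that

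$$E\big[1\{x\text{ inner}\}\,P_{f_x}(\Omega_x)\big]\ge2\rho .\tag{17}$$

Given an inner $x$ and $f_x$, with probability at least $\varepsilon\rho^2/4$ we have $f=f_x+\psi_u$ with $|u-x|\le\varepsilon h$. In that case $f(x)-g(x)\ge(1-2\varepsilon)w$ on $\Omega_x$, for large $n$.

Since $\int\psi_u=0$, $\|\psi_u\|_\infty\to0$ and $n\int\psi_u^2/f\le z^2$, Hölder's inequality and Taylor's formula give

$$P_f(\Omega_x)\ge P_{f_x}(\Omega_x)^{1+1/\varepsilon}\Big(\int f_x^{1+\varepsilon}f^{-\varepsilon}\Big)^{-n/\varepsilon}\ge P_{f_x}(\Omega_x)^{1+1/\varepsilon}e^{-(1+\varepsilon)z^2/2-o(1)} .$$

By (17) and Jensen's inequality, for large $n$,

$$EJ_\alpha(g,f)\ge c\,\big((1-2\varepsilon)e^{-2\varepsilon/5}\big)^\alpha w^\alpha e^{-2\alpha/5},\tag{18}$$

where $c\in(0,1)$ is an absolute constant. If $EJ_\alpha>w^\alpha$, (18) is trivial.

*Comparison.* By (14) and (16),

$$\Big(\frac w{w_0}\Big)^5=\frac{6144}{5041}\Big(\frac{1-\eta}{1+\Lambda}\Big)^2>1.035^5 .$$

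Also $(1-2\varepsilon)e^{-2\varepsilon/5}>0.9975$. So (15) and (18) prove the result for $J_\alpha$.

For $L_\alpha$, apply Lemma 3 with $\Lambda$ in place of $\eta$ to the upper bound. Apply it with $\eta=\Lambda/20$ to the lower bound; as in Theorem 4(b), truncation changes the mass by $o(w)$ in mean. This multiplies the ratio of the bounds by at least $((1-2\Lambda)/(1+2\eta))^\alpha>0.979^\alpha$. Since $1.035\times0.9975\times0.979>1.01$, the result follows for large $\alpha$, q.e.d.

## Reference

Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probability Theory and Related Fields* **99**, pp. 145-170.

Efroimovich, S.Yu. and Pinsker, M.S. (1982) Estimation of square-integrable probability density of a random variable, *Problems of Information Transmission* **18**, pp. 175-189.

Franchetti, C. (1990) The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, *Bollettino della Unione Matematica Italiana B* (7) **4**, pp. 803-821.

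Gajek, L. (1986) On improving density estimators which are not bona fide functions, *Annals of Statistics* **14**, pp. 1612-1618.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003) Correction of density estimators that are not densities, *Scandinavian Journal of Statistics* **30**, pp. 415-427.

Han, Y., Jiao, J. and Weissman, T. (2015) Minimax estimation of discrete distributions under $\ell_1$ loss, *IEEE Transactions on Information Theory* **61**, pp. 6343-6354.

Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets, *Annals of Statistics* **24**, pp. 485-507.

Korostelev, A. and Nussbaum, M. (1999) The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli* **5**, pp. 1099-1118.

Pinelis, I. (2011) Optimal re-centering bounds, with applications to Rosenthal-type concentration of measure inequalities, arXiv:1111.2622.

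Rubin, H. and Chen, J. (1986) The effect of non-normalization on the risks of the density estimators, Technical Report #86-50, Department of Statistics, Purdue University.
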